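# An All-or-Nothing Threshold for Model Selection from Least Squares Estimates and Their Sandwich Variance under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang and Liu proposed to evaluate submodels using only an estimate of the full model and its estimated variance, through a posterior built from the Wald statistic. We determine what these two inputs contain in linear regression with $n$ observations and $p$ coefficients. The random design is observed, continuous and sub-Gaussian. The errors are symmetric, smooth, light-tailed and possibly heteroscedastic. The least squares estimate and its sandwich variance consist of $N=p(p+3)/2$ numbers.

If $N\le n$, the posterior given their exact values merges in expected total variation with the Wald posterior, even when $N=n$. If $N>n>p\ge6$, they almost surely determine the response vector up to one reflection. If in addition the errors are uniformly non-normal and $p\le n^{0.9}$, the posterior merges with the full-data posterior. Both statements about posteriors hold for every prior on a class of submodels whose dimensions and log-cardinality are at most $n^{1/5}$. The transition therefore takes place within a single observation. Below the threshold we also prove the BIC-type expansion of the partial Bayes factor between fixed correct models.

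*Keywords:* All-or-nothing phenomenon; Bayes factor; Model selection; Partial posterior; Sandwich estimator; Wald statistic.

*AMS classification codes:* 62F15; 62B15; 62J05.

## 1 INTRODUCTION

A regression analysis is often passed on as a vector of estimates $\hat\beta$ and a sandwich variance $\hat V$ (White, 1980). Jiang and Liu (2004) showed that, in fixed dimension, this output suffices for consistent model selection. They assign to a submodel $M$ the cost $C(M)=W(M)+d_M\log n$, where $W(M)$ is its Wald statistic and $d_M$ its dimension. They also interpret $\exp\{-C(M)/2\}$ through a *partial posterior*, which conditions on the estimates in place of the data.

That interpretation replaces the unknown density of the estimator by a normal density, a step which asymptotic normality does not justify. It also treats $\hat V$ as a mere scale, although $\hat V$ contains $p(p+1)/2$ further functions of the data. *What would a Bayesian who saw the exact values of both inputs conclude, and how much is lost by not returning to the data?*

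We answer this question for least squares with a continuous random design and smooth, light-tailed, symmetric errors. The answer depends on whether the number of reported values,
$$N=p+\frac{p(p+1)}2=\frac{p(p+3)}2,$$
exceeds $n$. The statements about posteriors below concern classes of submodels of moderate complexity, as specified in Section 2.

If $N\le n$, the Wald posterior is asymptotically exact (Theorem 1). Even a Bayesian who knows the error law can extract nothing more from the output. If $N>n$, the output determines the responses up to a reflection. For non-normal errors and $p\le n^{0.9}$, the partial posterior is then asymptotically the full posterior (Theorem 2).

**Example** (*Two unobserved groups*). Let the covariates be normal, and let the errors be independent of them with law $\frac12N(-\mu,1)+\frac12N(\mu,1)$, $\mu\neq0$. Write $\sigma^2$ for the variance of this law and $J$ for its Fisher information. Consider choosing between $\beta=0$ and an alternative with one coefficient of order $n^{-1/2}$, as $p\to\infty$. When $n=N$, the best rule based on the design and $(\hat\beta,\hat V)$ has the efficiency of least squares. When $n=N-1$, it has the efficiency of maximum likelihood. Deleting one observation before the fit multiplies the usable information by $\sigma^2J$, which is arbitrarily large for large $\mu$.

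Counting equations suggests that the data might be recoverable when $N>n$. It does not suggest that $n$ exact equations in $n$ unknowns should reveal nothing extra about $\beta$. The reason is that the sandwich sees only the magnitudes of the residuals. Their signs enter through just $p$ normal equations, and a minute uncertainty in those equations hides them. We show that a sample with $n\ge N$ supplies this uncertainty itself.

Section 2 gives the main results. Section 3 treats Bayes factors and the size of the jump. Section 4 considers estimates reported with a small perturbation, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 THE PARTIAL POSTERIOR

Let $Y_i=x_i^T\beta+e_i$ for $i=1,\dots,n$. Here $x_i=(1,\tilde x_i)\in\mathbb R^p$, and the pairs $(x_i,e_i)$ are independent copies of $(x,e)$. The dimension $p$ and the law of $(x,e)$ may depend on $n$. With $X$ the design matrix, put
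$$\hat\beta=(X^TX)^{-1}X^TY,\qquad r=Y-X\hat\beta,\qquad \hat V=(X^TX)^{-1}\Big(\sum_i r_i^2x_ix_i^T\Big)(X^TX)^{-1}.$$

We use the following conditions, in which $K\ge2$ is fixed.

**(A)** $Exx^T=I$, and $E\exp\{(u^Tx)^2/K^2\}\le2$ for every unit vector $u$.

**(B)** Given $x$, the error has an even density $\exp\{-U(e|x)\}$. The derivatives of $U$ in $e$ of orders 2, 3 and 4 are bounded in absolute value by $K$, and $E\{\exp(|e|/K)\mid x\}\le2$.

**(C)** The vector $(\tilde x,e)$ has a density $f$ on $\mathbb R^p$ with $\int|f(z+v)-f(z)|\,dz\le n^K|v|$ for all $v$.

Write $\sigma^2(x)=E(e^2|x)$ and $J(x)=E\{U'(e|x)^2\mid x\}$. Always $\sigma^2(x)J(x)\ge1$, with equality only for normal errors. One part of Theorem 2 also needs uniform non-normality:

**(D)** $\sigma^2(x)J(x)\ge1+1/K$ for all $x$.

For instance, take standardized independent normal or uniform covariates. Let $e$ be a logistic variable, or the mixture in the Example, times a Lipschitz function of $x$ bounded away from zero and infinity. Then (A)–(D) hold.

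A candidate model $M$ is a linear subspace $\Theta_M\subset\mathbb R^p$ of dimension $d_M$. A *scope* $\Phi$ is a finite class of candidates, and its *complexity* is
$$L=1+\max_{M\in\Phi}d_M+\log\operatorname{card}(\Phi).$$
The scope of all subsets of at most $s$ variables has $L=O\{s\log(2p)\}$.

Let $\pi$ be any prior on $\bigcup_{M\in\Phi}\Theta_M$. We compare three distributions for $\beta$:
$$\pi_{\rm full}=\pi(\cdot\mid X,Y),\qquad \pi_{\rm part}=\pi(\cdot\mid X,\hat\beta,\hat V),$$
$$\pi_{\rm Wald}(d\beta)\propto\exp\{-\tfrac12(\hat\beta-\beta)^T\hat V^{-1}(\hat\beta-\beta)\}\,\pi(d\beta).$$
The first two are exact posteriors under the true error law. The third needs no knowledge of that law. We write $d_{TV}$ for total variation distance. Expectations of distances between posteriors are taken over $\beta\sim\pi$ and the data.

**Theorem 1** (*Nothing Beyond the Wald Posterior*). *Suppose (A)–(C) hold and $p(p+3)/2\le n$. There are constants $C$ and $n_0$, depending only on $K$, such that for $n\ge n_0$, every scope and every prior on it,*
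$$E\,d_{TV}(\pi_{\rm part},\pi_{\rm Wald})\le(\log n)^C\Big\{n^{-1/4}+\sqrt{p/n}\,\min(L,\sqrt p)\Big\}.\tag{1}$$

The bound tends to zero throughout the range $N\le n$ if $L=O(n^{1/5})$. If $p\le n^{1/2-\delta}$ for a fixed $\delta>0$, it tends to zero for every prior on $\mathbb R^p$, including priors over all $2^p$ subsets. Posterior model probabilities obey the same bound, since each posterior yields them through the same conditional law of $M$ given $\beta$.

**Theorem 2** (*Recovery of the Data*). *Suppose $6\le p<n<p(p+3)/2$.*

(i) *If $(\tilde x,e)$ has a density, then almost surely the only response vectors that give the observed $(\hat\beta,\hat V)$ on the design $X$ are $Y$ and $2X\hat\beta-Y$.*

(ii) *Suppose also that (A)–(D) hold, $n\to\infty$, $p\le n^{0.9}$ and $L=o(p)$. Then some function of $(X,\hat\beta,\hat V)$ equals $Y$ with probability tending to one, uniformly over $\beta\in\bigcup_M\Theta_M$. This function may depend on the scope and the error law. Uniformly over priors on the scope,*
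$$E\,d_{TV}(\pi_{\rm part},\pi_{\rm full})\to0.$$

### 2.1 Related Works

Posteriors given a statistic of fixed dimension were studied by Doksum and Lo (1990), Clarke and Ghosh (1995), Kwan (1999), and Yuan and Clarke (2004). Johnson (2005) builds Bayes factors from test statistics. Müller (2013) and Hoff and Wakefield (2013) construct posteriors from sandwich variances. Frazier, Nott, Drovandi and Kohn (2019) analyze the posterior from a normal working likelihood when the summary obeys a central limit theorem.

In growing dimension, Bubeck and Ganguly (2018) prove an entropic central limit theorem for $k$ linear functions of $n$ independent variables. For a typical projection their bound is of order $k^2/n$. In Theorem 1 the conditioning statistic is nonlinear and may have as many as $n$ components. We make no normal approximation to the law of $\hat V$.

Several ingredients have precedents. The dimension count for Theorem 2(i) follows a method used in phase retrieval (Balan, Casazza and Edidin, 2006). Here, however, one matrix $X$ determines both the quadratic measurements and the space containing the unknown vector. Fourier analysis of signed sums appears in discrepancy theory (Hoberg and Rothvoss, 2019), and Turner, Meka and Rigollet (2020) study how finely signed sums of random vectors can approximate zero. Total variation continuity of image measures is classical (Davydov, Lifshits and Smorodina, 1998). We bound a least singular value through distances between rows, as in Rudelson and Vershynin (2008). The reweighting used to decouple those rows has the form of the empirical likelihood weights of Owen (1990). The term “all-or-nothing” is borrowed from Reeves, Xu and Zadik (2019), who study a different transition in sparse regression.

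## 3 RELATION TO THE BAYES FACTOR

Let $M$ now be a set of variables, and put
$$W(M)=\min_{\beta\in\Theta_M}(\hat\beta-\beta)^T\hat V^{-1}(\hat\beta-\beta),\qquad C(M)=W(M)+d_M\log n.$$
The *partial Bayes factor* $\mathrm{PBF}_{12}$ is the ratio of the exact marginal densities of $(\hat\beta,\hat V)$, given $X$, under two models $M_1$ and $M_2$. The next result proves the expansion proposed by Jiang and Liu for correct models, all the way to the threshold.

**Proposition 1** (*Partial Bayes Factor*). *Suppose (A)–(C) hold, $p(p+3)/2\le n$ and $n\to\infty$. Let the true $\beta$ have fixed support and fixed nonzero values, and let the fixed sets $M_1$, $M_2$ contain that support. Suppose each model has a fixed, bounded, continuous prior density $\pi_M$ that is positive at $\beta_M$. Then*
$$-2\log\mathrm{PBF}_{12}=\tilde C(M_1)-\tilde C(M_2)+o_p(1)=C(M_1)-C(M_2)+O_p(1),$$
*where $\tilde C(M)=C(M)+\log\det\{(\hat V^{-1})_{MM}/(2\pi n)\}-2\log\pi_M(\beta_M)$.*

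The two sides of the threshold give different answers to the simplest selection problem.

**Corollary 1** (*Size of the Jump*). *Suppose (A)–(D) hold, $p\le n^{0.9}$, and the errors are independent of the covariates with a fixed law. Fix $t>0$. Consider choosing between $\beta=0$ and a specified vector whose only nonzero coefficient is $t/\sqrt n$. The smallest average error probability among all rules based on $(X,\hat\beta,\hat V)$ is*
$$P\{N(0,1)>t/(2\sigma)\}+o(1)\quad\text{if } p(p+3)/2\le n,$$
$$P\{N(0,1)>t\sqrt J/2\}+o(1)\quad\text{if } p(p+3)/2> n.$$

## 4 PERTURBED ESTIMATES

Near the threshold, recovery of the data depends on very high precision. Let $G\sim N(0,I_p)$ be independent of the data, and put
$$\tilde\beta=\hat\beta+\eta(X^TX)^{-1/2}G,\qquad a_i=|Y_i-x_i^T\tilde\beta|.$$
Let $\tilde V$ be the sandwich variance computed with $a_i^2$ in place of $r_i^2$.

**Proposition 2** (*Hidden Signs*). *Suppose (A) and (B) hold, $p\le K\sqrt n$ and $\exp(-n^{1/3})\le\eta\le1/n$. Then bound (1) holds between the posterior given $(X,\tilde\beta,a_1,\dots,a_n)$ and the Wald posterior based on $(\tilde\beta,\tilde V)$. It also holds for the posterior given $(X,\tilde\beta,\tilde V)$.*

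Thus, after a tiny perturbation, even the full list of absolute residuals adds nothing to the Wald posterior whenever (1) is small. We prove Theorem 1 by showing that, when $N\le n$, the perturbation barely changes the joint law of the two inputs.

## 5 DISCUSSION

In the setting studied here, there is an exact point at which the Wald posterior stops describing its own inputs. Before that point it uses essentially everything in them, and any loss of efficiency comes from the initial choice of least squares. After that point the inputs are an encoding of the data.

We have not proved a corresponding result for nonlinear estimating equations or discrete covariates. Some condition on the shape of the errors is needed in Theorem 1. Already for $p=1$, with skewed errors of known law, the sample variance is correlated with the mean and can be used to improve on it. Finally, Theorem 2 concerns information. It gives no efficient algorithm for recovering the signs of the residuals.

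## APPENDIX: PROOFS OF THE THEOREMS

Except in the proof of Theorem 2(i), $n$ is large. Constants $c,C>0$ depend only on $K$. The symbol $\ell$ denotes a power $(\log n)^C$ that may change from line to line, and $\varepsilon=n^{-1/4}$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event is *typical* if its complement has negligible probability. Matrix norms are operator norms.

Let $Q=X(X^TX)^{-1/2}$, with rows $q_i^T$, so that $Q^TQ=I$. From now on $e$ denotes the vector of errors. Write
$$[g_i]=\sum_i g_iq_iq_i^T,\qquad S(v)=[v_i^2],\qquad S_0=[\sigma^2(x_i)],\qquad \theta=(X^TX)^{1/2}\beta,\qquad \hat w=Q^Te.$$
Given $X$, observing $(\hat\beta,\hat V)$ is equivalent to observing $(\theta+\hat w,S(r))$, where $r=e-Q\hat w$. For the perturbed estimate, put $\tilde w=\hat w+\eta G$, so that $a_i=|e_i-q_i^T\tilde w|$.

Put $U_i=U(\cdot|x_i)$, $s_i=U_i'$ and $J_i=J(x_i)$. The function $s_i$ is odd and $K$-Lipschitz. Integration by parts gives, conditionally on $X$,
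$$Ee_is_i(e_i)=1,\qquad Es_i(e_i)^2=Es_i'(e_i)=J_i\le K.$$
Hence $cI\le S_0\le CI$. The density of $e_i$ has derivative of $L^1$ norm at most $\sqrt K$, and in particular is bounded.

We use four standard facts.

- **(F1)** Under (A), if $p\le n^{0.9}$, the eigenvalues of $X^TX/n$ lie in $[1/2,2]$ with probability at least $1-2\exp(-cn)$ (Vershynin, 2012, Theorem 5.39).
- **(F2)** Independent centered symmetric $p\times p$ matrices with $\|A_i\|\le b$ and $\|\sum EA_i^2\|\le v$ satisfy $P(\|\sum A_i\|>t)\le2p\exp\{-t^2/(2v+2bt/3)\}$ (Tropp, 2012).
- **(F3)** A complex function $\Psi$ that is $\delta$-Lipschitz on a subset of $\mathbb R^p$, with $\delta\le1$, has a $2\delta$-Lipschitz extension $\bar\Psi$. Under a normal law with variance at most $CI$, Gaussian concentration gives $E|\exp(\bar\Psi-E\bar\Psi)-1|=O(\delta)$.
- **(F4)** A nonzero polynomial $\nu$ of degree at most two in a standard normal vector satisfies $P(|\nu|\le\alpha\|\nu\|_{L^2})\le C\sqrt\alpha$ (Carbery and Wright, 2001).

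The results follow from five lemmas.

**Lemma 1** (*Regular Samples*). *Suppose (A) and (B) hold and $p\le n^{0.9}$. Typically,*
$$\max_i|e_i|\le\log^2n,\qquad\max_i|q_i|\le2\sqrt{p/n}\,\log n,\qquad\|Q\hat w\|_\infty\le\ell\sqrt{p/n}.$$
*Typically also, for all $v$ with $\|v-e\|_\infty\le\ell\sqrt{p/n}$, the matrices*
$$S(v)-S_0,\qquad[v_is_i(v_i)]-I,\qquad[s_i'(v_i)-J_i],\qquad[s_i(v_i)^2-J_i]$$
*have norm at most $\ell\sqrt{p/n}$, with a possibly larger $\ell$.*

**Lemma 2** (*Normality Given the Absolute Residuals*). *Under the conditions of Proposition 2, there is a matrix $\Gamma=\Gamma(X,a)$ such that, typically,*
$$\|\Gamma-S(a)^{-1}\|+\|S(a)-S_0\|\le\ell\sqrt{p/n},\qquad d_{TV}\{\mathcal L(\tilde w\mid X,a),\,N(0,\Gamma^{-1})\}\le\varepsilon\ell.$$

**Lemma 3** (*Small Perturbations*). *Let $\xi$ be a random vector in $\mathbb R^D$ with $d_{TV}(\xi+v,\xi)\le\kappa|v|$ for all $v$, where $\kappa\ge D$. Let $F,\tilde F:\mathbb R^D\to\mathbb R^k$ be measurable. Call a point good if $DF$ has a right inverse of norm at most $\kappa$ there, and if, on the ball of radius $1/\kappa$ around it, both maps are smooth and*
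$$\|D^2F\|\le\kappa,\qquad|\tilde F-F|+\|D\tilde F-DF\|\le\kappa^{-10}.$$
*Then $d_{TV}\{F(\xi),\tilde F(\xi)\}\le P(\xi\text{ is not good})+C/\kappa$.*

**Lemma 4** (*Full Rank up to the Threshold*). *Suppose (A)–(C) hold and $N\le n$. Typically, for all $b\in\mathbb R^p$ and all symmetric $H$,*
$$\sum_i(q_i^Tb+r_iq_i^THq_i)^2\ge\exp(-C\log^2n)\,(|b|^2+\|H\|^2).$$

**Lemma 5** (*A Slightly Wrong Precision*). *Let $\theta$ have a prior on a scope of complexity $L$ in $\mathbb R^p$, $p\le n$. Observe $\theta+w$, where $w\sim N(0,\Gamma^{-1})$ is independent of $\theta$ and $cI\le\Gamma\le CI$. Let $\Gamma'$ be positive definite with $\|\Gamma'-\Gamma\|\le\delta$. Then the expected total variation distance between the posteriors computed with precisions $\Gamma$ and $\Gamma'$ is at most $C\delta\min(L\log n,\sqrt p)+C/n$.*

**Proof of Lemma 1:**

Typically all entries of $X$ are at most $\log n$, and all errors at most $\log^2n$, in absolute value. With (F1), this gives the first two bounds.

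Given $X$ and the $|e_i|$, the signs of the errors are independent and fair. By Hoeffding's inequality, for any vector $u$ depending only on $X$, typically
$$|u^T\hat w|\le|u|\log^3n.\tag{2}$$
Taking $u=q_i$ gives the third bound.

At $v=e$, each of the four matrices has the form $\sum g_i(e_i)q_iq_i^T$, where $E\{g_i(e_i)|X\}=0$ and $|g_i(z)|+|g_i'(z)|\le C(1+z^2)$. Truncating at $|e_i|\le\log^2n$ changes the means negligibly. Then (F2) applies with both parameters at most $\ell p/n$. Replacing $e$ by $v$ changes each $g_i$ by at most $\ell\sqrt{p/n}$. The same bound holds for the change in the matrix, because $\sum q_iq_i^T=I$. □

**Proof of Lemma 2:**

*Step 1. Two further typical properties.* The first is
$$\sum_i(x_i^Tt)^4\le\ell n|t|^4\quad\text{for all }t.\tag{3}$$
For a fixed unit vector $t$, the terms with $|x_i^Tt|\le\log n$ contribute at most $n\log^4n$. Let $T$ be the sum of $(x_i^Tt)^2$ over the other terms; these terms contribute at most $T^2$. By (A),
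$$E\exp\{T/(2K^2)\}\le\big(1+2\exp\{-\log^2n/(2K^2)\}\big)^n\le2.$$
So typically $T\le\sqrt n\log n$ at every point of a $1/2$-net of the sphere with $5^p$ points. This proves (3).

The second property is that, for any fixed $c_0>0$,
$$\sum_i\sin^2(a_ix_i^Tt)\ge cn^{0.9}\quad\text{whenever }c_0n^{-0.05}\le|t|\le\eta^{-2}.\tag{4}$$
Fix $t$ and $\delta\in\mathbb R^p$, and consider the independent variables $\sin^2\{(e_i-x_i^T\delta)x_i^Tt\}$. By the Paley–Zygmund inequality, $|x_i^Tt|\ge|t|/2$ with probability at least $c$. Given $x_i$, the error has a bounded density and lies in a fixed bounded interval with probability at least $1/2$. For $\lambda\neq0$ and any $z_0$, the part of that interval where $|\sin(\lambda z+z_0)|\le\alpha\min(1,|\lambda|)$ has length $O(\alpha)$. Taking $\alpha$ to be a small constant shows that each variable has mean at least $c\min(1,|t|^2)$.

By Chernoff's bound, their sum exceeds $cn^{0.9}$ except with probability $\exp(-cn^{0.9})$. On the set where $|\delta|\le1$ and $|t|\le\eta^{-2}$, the sum is typically $n^C\eta^{-2}$-Lipschitz in $(\delta,t)$. A net of log-cardinality $Cp\log(n/\eta)=O(n^{5/6})$ therefore makes the bound uniform. Finally take $\delta=\tilde\beta-\beta$, which typically has norm at most one by (2). This proves (4).

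*Step 2. The conditional density.* Put $\ell_0=\log^5n$ and define the convex set
$$\mathcal W=\{w:|w|\le\ell_0/\varepsilon,\ \|Qw\|_\infty\le\varepsilon\ell_0,\ \|QS_0^{-1}w\|_\infty\le\varepsilon\ell_0\}.$$
By (2), typically $\tilde w\in\mathcal W$. By Markov's inequality, typically $P(\tilde w\notin\mathcal W\mid X,a)\le1/n$.

In the rest of this proof, $s_i$ and $s_i'$ are evaluated at $a_i$. Define
$$S=S(a),\qquad B=[a_is_i],\qquad\Gamma=[s_i'-s_i^2]+BS^{-1}B.$$
The functions inside the brackets are even. Lemma 1, applied at $v=e-Q\tilde w$, gives the asserted matrix bounds and $\|B-I\|\le\varepsilon\ell$. It also gives $a_i\le\ell$ and $|q_i|\le\varepsilon\ell$. Fix $(X,a)$ with all these typical properties.

The relation $v=e-Q\tilde w$ can be inverted as $e=v+Q\tilde w$, $\eta G=-Q^Tv$. Let $\gamma_\eta$ be the $N(0,\eta^2I)$ density, and write $m=Qw$. The conditional density of $\tilde w$ at $w$ is then proportional to
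$$F(w)=\sum_{\omega\in\{-1,1\}^n}\exp\Big\{-\sum_iU_i(\omega_ia_i+m_i)\Big\}\,\gamma_\eta\Big(\sum_i\omega_ia_iq_i\Big).$$
Since $U_i$ is even, $-U_i(\omega_ia_i+m_i)=g_i+\omega_ib_i$, where
$$g_i=-\tfrac12\{U_i(a_i+m_i)+U_i(a_i-m_i)\},\qquad b_i=-\tfrac12\{U_i(a_i+m_i)-U_i(a_i-m_i)\}.$$
By (B), as functions of $m_i$ these satisfy
$$g_i'=-s_i'm_i+O(|m_i|^3),\qquad b_i=-s_im_i+O(|m_i|^3),\qquad b_i'=-s_i+O(m_i^2).\tag{5}$$
We repeatedly use the fact that an $n$-vector with entries $O(\varepsilon^3\ell)$ has norm $O(\varepsilon\ell)$.

Let $A=\operatorname{diag}(a_i)$, and let $\Pi=AQS^{-1}Q^TA$ be the projection on the columns of $AQ$. Write
$$b=b^\perp+AQ\lambda,\qquad b^\perp=(I-\Pi)b,\qquad\lambda=S^{-1}Q^TAb.$$
For $w\in\mathcal W$, (5) gives $\lambda=-S^{-1}Bw+O(\varepsilon\ell)=-S_0^{-1}w+O(\ell)$ in Euclidean norm. Hence
$$|\lambda|\le\ell/\varepsilon,\qquad\|b^\perp\|_\infty\le\varepsilon\ell.$$

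Put $y_j=S^{-1/2}a_jq_j$, so that $\sum y_jy_j^T=I$ and $|y_j|\le\varepsilon\ell$. Put also $\tau_j=\tanh b_j^\perp$ and $\phi_j=y_j^T\zeta$. We have
$$\exp(\lambda^Tz)\gamma_\eta(z)=\exp(\eta^2|\lambda|^2/2)\,\gamma_\eta(z-\eta^2\lambda).$$
Fourier inversion of $\gamma_\eta$, followed by summation over $\omega$, gives
$$F(w)\propto\exp\Big(\sum_jg_j+\tfrac12\eta^2|\lambda|^2\Big)\prod_j\cosh b_j^\perp\cdot\mathcal I(w),\tag{6}$$
where, with $\mathrm i=\sqrt{-1}$,
$$\mathcal I(w)=\int\exp\big(-\tfrac12\eta^2\zeta^TS^{-1}\zeta-\mathrm i\eta^2\lambda^TS^{-1/2}\zeta\big)\prod_j(\cos\phi_j+\mathrm i\tau_j\sin\phi_j)\frac{d\zeta}{(2\pi)^{p/2}}.$$

*Step 3. The Fourier integral.* We claim that, uniformly on $\mathcal W$,
$$\mathcal I(w)=\{1+O(\varepsilon\ell)\}\exp\Big(\tfrac12\sum_j\tau_j^2|y_j|^2-\tfrac14\sum_j|y_j|^4\Big).\tag{7}$$
The exponential in (7) is at least $\exp(-\ell)$.

The product in the integrand has modulus at most $\exp\{-\frac12\sum(1-\tau_j^2)\sin^2\phi_j\}$. Moreover $\phi_j=a_jx_j^Tt$, where $t=(X^TX)^{-1/2}S^{-1/2}\zeta$ has norm comparable to $|\zeta|/\sqrt n$. By (3) and the inequality $\sin^2\phi\ge\phi^2-\phi^4/3$, the modulus is at most
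$$\exp\{-\tfrac12|\zeta|^2+\ell(\varepsilon^2|\zeta|^2+|\zeta|^4/n)\}.\tag{8}$$
Three outer regions each contribute at most $\exp(-\sqrt n)$.

- For $\varepsilon^{-1}\log n\le|\zeta|\le n^{0.45}$, bound (8) is at most $\exp(-|\zeta|^2/4)$. The contribution is at most $2^p\exp(-\sqrt n\log^2n/8)$.
- For $n^{0.45}\le|\zeta|\le\eta^{-2}$, property (4) bounds the contribution by $\eta^{-2p}\exp(-cn^{0.9})$.
- For $|\zeta|>\eta^{-2}$, the first factor of the integrand bounds the contribution by $(C/\eta)^p\exp(-c\eta^{-2})$.

On the remaining ball, (8) is at most $\exp(\ell-|\zeta|^2/2)$. The event $\max|\phi_j|>\varepsilon\ell_1$ has standard normal measure at most $2n\exp(-\ell_1^2/\ell)$. Taking $\ell_1$ to be a sufficiently high power of $\log n$, we may therefore restrict the integral to the convex set
$$\mathcal R=\{\zeta:|\zeta|\le\varepsilon^{-1}\log n,\ \max_j|\phi_j|\le\varepsilon\ell_1\}.$$

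On $\mathcal R$, expand $\log\cos\phi_j+\log(1+\mathrm i\tau_j\tan\phi_j)$ through total order four in $(\tau_j,\phi_j)$. The remainders sum to $O(n\varepsilon^6\ell)=O(\varepsilon^2\ell)$. The factor involving $\eta$ is $1+O(\varepsilon)$. The integrand is thus $\{1+O(\varepsilon\ell)\}\exp\{-|\zeta|^2/2+\Psi(\zeta)\}$, where
$$\Psi(\zeta)=\sum_j\Big\{\mathrm i(\tau_j-b_j^\perp)\phi_j+\tfrac{\mathrm i}3\tau_j\phi_j^3+\tfrac12\tau_j^2\phi_j^2-\tfrac1{12}\phi_j^4\Big\}.$$
Here we used $\sum b_j^\perp\phi_j=0$.

Each summand has derivative $O(\varepsilon^3\ell)$ in $\phi_j$, so $\Psi$ is $\varepsilon\ell$-Lipschitz on $\mathcal R$. Its standard normal mean is the exponent in (7). Its Lipschitz extension has the same mean up to a negligible error, because both functions have $L^2$ norm at most $n^C$ and they agree outside a set of negligible measure. Now (F3) proves (7).

*Step 4. Comparison with a normal law.* By (6) and (7), on $\mathcal W$ we have $\log F=\text{constant}+\Lambda+O(\varepsilon\ell)$, where
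$$\Lambda(w)=\sum_j\big\{g_j+\log\cosh b_j^\perp+\tfrac12|y_j|^2\tanh^2b_j^\perp\big\}.$$
The last two terms together have derivative $b_j^\perp+O(\varepsilon^3\ell)$ in $b_j^\perp$. Using (5) and $|b^\perp|\le\ell/\varepsilon$, we obtain, in Euclidean norm,
$$\nabla\Lambda(w)=-[s_i']w+Q^T\operatorname{diag}(s_i)(I-\Pi)\operatorname{diag}(s_i)Qw+O(\varepsilon\ell)=-\Gamma w+O(\varepsilon\ell).$$
So $\Lambda(w)+w^T\Gamma w/2$ is $\varepsilon\ell$-Lipschitz on $\mathcal W$. Both $N(0,\Gamma^{-1})$ and the conditional law of $\tilde w$ give $\mathcal W$ probability at least $1-1/n$. A second application of (F3) completes the proof. □

**Proof of Lemma 3:**

We may assume that $\kappa$ is large. Put $\rho=\kappa^{-7}$, and let $y$ be an independent standard normal vector. Then $d_{TV}(\xi+\rho y,\xi)\le1/\kappa$. It therefore suffices to compare $F(\xi+\rho y)$ and $\tilde F(\xi+\rho y)$ at a fixed good point $\xi$.

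Let $A=DF(\xi)$, with right inverse $A^+$. The ball $|y|\le\kappa$ has probability at least $1-1/\kappa$. On this ball,
$$\tilde F(\xi+\rho y)=F(\xi)+\rho A\{y+R(y)\},\qquad R(y)=\rho^{-1}A^+\{\tilde F(\xi+\rho y)-F(\xi)-\rho Ay\}.$$
Taylor's theorem gives $|R|\le2\kappa^{-2}$ and $\|DR\|\le2\kappa^{-4}$. Hence $y\mapsto y+R(y)$ is injective on the ball. It changes both volume and the normal density by a factor $1+O(1/\kappa)$.

The law of $\tilde F(\xi+\rho y)$ is therefore within $O(1/\kappa)$ of that of $F(\xi)+\rho Ay$. The same holds with $F$ in place of $\tilde F$. □

**Proof of Lemma 4:**

The constraint $X^Tr=0$ makes the rows dependent. We remove it by a transformation that does not affect the rank. Let $g\sim N(0,I_p)$ be independent of the data, and put
$$u_i=1/r_i+x_i^Tg.$$
Then
$$x_i^Tb+r_ix_i^THx_i=r_i\big(u_ix_i^Tb+x_i^TH'x_i\big),\qquad H'=H-\tfrac12(gb^T+bg^T).\tag{9}$$

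Put $\kappa=\exp(\log^2n)$. Given $X$ and the other errors, $r_i$ equals $(1-|q_i|^2)e_i$ plus a constant. Thus typically $\min|r_i|\ge\kappa^{-1/10}$.

Let $\tilde X$ collect the $\tilde x_i$, and consider the map $F(\tilde X,e,g)=(\tilde X,u)$. Within distance $1/\kappa$ of a typical point, its first two derivatives are at most $n^C\kappa^{3/10}$. To produce a prescribed change $\dot u$ with $X$ fixed, write $R=\operatorname{diag}(r_i)$ and take
$$\dot g=(X^TR^2X)^{-1}X^TR^2\dot u,\qquad\dot e=-R^2(\dot u-X\dot g).$$
Then $X^T\dot e=0$, so $\dot r=\dot e$, and $u$ changes by $-R^{-2}\dot r+X\dot g=\dot u$. By Lemma 1, this solution has norm at most $n^C|\dot u|$. Since $F$ preserves $\tilde X$, its differential has a right inverse of norm at most $\kappa$.

By (C), Lemma 3 applies with $\tilde F=F+v$ for any $|v|\le\kappa^{-10}$. Consequently, adding independent normal noise of standard deviation $\kappa^{-11}$ to each entry of $(\tilde X,u)$ changes its law negligibly.

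Add this noise and condition on the original values, which typically have norm at most $\kappa^{1/5}$. Form the $N\times N$ matrix whose $i$th row, for $i\le N$, lists
$$u_ix_{ij}\quad(1\le j\le p),\qquad x_{ij}x_{ik}\quad(1\le j\le k\le p).$$
This uses $N\le n$. The rows are now independent. The entries of row $i$ are distinct monomials of degree at most two in $(\tilde x_i,u_i)$.

Take a unit vector orthogonal to all rows except row $i$, chosen from those rows alone. Its inner product with row $i$ is a polynomial with a unit coefficient vector. Undoing the translation and scaling shows that, as a polynomial in the standardized noise, it has $L^2$ norm at least $n^{-C}\kappa^{-22-2/5}\ge\kappa^{-23}$. By (F4), typically every row is at distance at least $\kappa^{-24}$ from the span of the others. The columns of the inverse matrix then have norm at most $\kappa^{24}$, so the least singular value is at least $\kappa^{-24}/\sqrt N$.

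This event remains typical without the added noise. Combining it with (9), the bound on $\min|r_i|$, the typical bound $|g|\le n$, and (F1) proves the lemma. □

**Proof of Lemma 5:**

We may assume that $\delta$ is small. After a linear transformation, which changes $\delta$ by a constant factor, we may also assume $\Gamma=I$. Pinsker's inequality gives $d_{TV}\{N(0,I),N(0,\Gamma'^{-1})\}\le C\delta\sqrt p$, and the bound involving $\sqrt p$ follows.

For the other bound, let $d=\max(1,\max_M d_M)$. Partition each subspace into cubes of side $d^{-1/2}$. Let $B_\theta$ be the closed unit ball around $\theta$. The integral of $1/\pi(B_\theta)$ over any one cube, with respect to $\pi$, is at most one. Integrating first in $\theta$ and summing over cubes gives
$$\iint\frac{\exp(-|\theta'-\theta|^2/16)}{\pi(B_\theta)}\,\pi(d\theta)\pi(d\theta')\le\operatorname{card}(\Phi)(C\sqrt d)^d.$$

Put $R^2=C_1L\log n$ with $C_1$ large, and write $\Delta=\theta'-\theta$. With probability at least $1-C/n$,
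$$\int\exp(-|\Delta|^2/16)\,\pi(d\theta')\le\exp(R^2)\,\pi(B_\theta),$$
and, for every $\theta'$ in the scope,
$$|w^T\Delta|\le R|\Delta|,\qquad|w^T(\Gamma'-I)\Delta|\le\delta R|\Delta|.$$
The first inequality is Markov's. The other two follow from normal tail bounds on $\operatorname{card}(\Phi)$ subspaces of dimension at most $d+1$.

On this event, both log-likelihood ratios of $\theta'$ to $\theta$ lie between $-2R|\Delta|-|\Delta|^2$ and $2R|\Delta|-|\Delta|^2/4$. Both posteriors therefore give $\{|\Delta|>16R\}$ probability at most $\exp(-15R^2+2R+1)\le1/n$. On the complement, the two log-likelihood ratios differ by at most $C\delta R^2$. □

**Proof of Proposition 2 and Theorem 1:**

Let $\mathbb P$ be a joint law of a parameter and an observation $T$. Let $k(\cdot|T)$ be a proposed posterior. Then
$$E\,d_{TV}\{\mathbb P(\cdot|T),k(\cdot|T)\}=d_{TV}(\mathbb P,\mathbb P_T\otimes k).$$
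This quantity changes by at most $2d_{TV}(\mathbb P,\mathbb P^*)$ when $\mathbb P$ is replaced by $\mathbb P^*$. With $k$ unchanged, it cannot decrease when the observation is enlarged.

Let $w^*$ have law $N(0,\Gamma^{-1})$ given $(X,a)$, with $\Gamma=I$ at atypical values. By Lemma 2, replacing $\tilde w$ by $w^*$ costs $O(\varepsilon\ell)$. The law of $(X,a)$ does not depend on $\beta$. We may therefore condition on $(X,a)$ and apply Lemma 5 with $\Gamma'=S(a)^{-1}$. This proves Proposition 2.

For Theorem 1, take $\eta=\exp(-n^{1/3})$. It remains to show that
$$d_{TV}\{(X,\hat w,S(r)),\,(X,\tilde w,S(a))\}\quad\text{is negligible}.\tag{10}$$
Condition on $X$ and $G$, and define
$$F(e)=\big(Q^Te,\ S(e-QQ^Te)\big),\qquad\tilde F(e)=\big(Q^Te+\eta G,\ S(e-QQ^Te-\eta QG)\big).$$
The adjoint of $DF$ sends $(b,H)$ to $Q(b-Q^Tv)+v$, where $v_i=2r_iq_i^THq_i$. Apply Lemma 4 to $(b-Q^Tv,2H)$, noting that typically $|v|\le n^C\|H\|$. It follows that $DF$ typically has a right inverse of norm at most $\exp(C\log^2n)$.

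Near a typical point, $\|D^2F\|\le n^C$ and $|\tilde F-F|+\|D\tilde F-DF\|\le n^C\eta$. Also $d_{TV}(e+v,e)\le\sqrt{nK}|v|$ for every fixed $v$, given $X$. Lemma 3 with $\kappa=\exp(\log^3n)$ now gives (10). □

**Proof of Theorem 2(i):**

Let $Z$ have rows $z_i^T=r_ix_i^T$. It lies in $\mathcal Z=\{Z:Z^T\mathbf 1=0\}$, a space of dimension $(n-1)p$.

The law of $Z$ is absolutely continuous on $\mathcal Z$. Indeed, the rational map $(\tilde X,e)\mapsto Z$ reaches every $Z\in\mathcal Z$ of rank $p$ whose first column has no zero: take $e_i=z_{i1}$ and $x_i=z_i/z_{i1}$. By Sard's theorem its differential is onto at some point. Being rational, the differential is then onto almost everywhere.

Put $N_2=p(p+1)/2$. The following hold almost surely.

- All $r_i$ are nonzero, and no nonempty proper subset of the $z_i$ sums to zero.
- Any $p$ of the $z_i$ are linearly independent.
- Any $\min(n,N_2)$ of the matrices $z_iz_i^T$ are linearly independent.

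The first property follows from absolute continuity. The others are inherited from the $x_i$, since a nonzero polynomial in $\tilde x_i$ vanishes with probability zero.

Any response vector with the same $(\hat\beta,\hat V)$ has residuals $t_ir_i$, where
$$Z^Tt=0,\qquad Z^TDZ=0,\qquad D=\operatorname{diag}(t_i^2-1).\tag{11}$$
If $D=0$, the first property forces $t=\pm\mathbf 1$. These are the two solutions in the theorem.

Suppose $D\ne0$. By the third property, $D$ has more than $N_2$ nonzero entries. Hence $n>N_2$, and $D$ has at most $n-N_2-1\le p-2$ zero diagonal entries. By the second property, $DZ$ has rank $p$. Also $t$ is not constant, since $Z^TZ\ne0$.

Fix such a $t$. We bound the dimension of the set of corresponding $Z$. All sets below are semialgebraic, so the usual rules for dimensions of images and fibers apply (Bochnak, Coste and Roy, 1998). Put
$$\mathcal H=\{\mathbf 1,t\}^\perp,\qquad\mathcal N=\{v\in\mathcal H:Dv\in\operatorname{span}(\mathbf 1,t)\}.$$
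Then $\dim\mathcal H=n-2$ and $\dim\mathcal N\le p$. Let $\mathcal A_j$ consist of the $n\times j$ matrices $Z$ with columns in $\mathcal H$, with $DZ$ of rank $j$, and with $Z^TDZ=0$.

Consider the differential of $Z\mapsto Z^TDZ$ on $\mathcal H^j$. A symmetric matrix $H$ annihilates its image exactly when the columns of $DZH$ lie in $\operatorname{span}(\mathbf 1,t)$. Equivalently, the range of $H$ lies in $\mathcal K=\{b:Zb\in\mathcal N\}$. Since $DZ$ is injective, $\dim\mathcal K\le2$. The corank is therefore at most three, and it is zero if $\mathcal K=0$. Thus
$$\dim\mathcal A_j\le(n-2)j-j(j+1)/2+3,$$
and the part of $\mathcal A_p$ where $\mathcal K=0$ has dimension at most $m=(n-2)p-N_2$.

If $\mathcal K\ne0$, some column of $Z$ is an element of $\mathcal N$ plus a combination of the other columns. This part of $\mathcal A_p$ has dimension at most
$$\dim\mathcal A_{p-1}+p+(p-1)\le m-(n-3p-4)\le m,$$
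because $n\ge N_2+1\ge3p+4$ for $p\ge6$.

Letting $t$ vary, the matrices $Z$ in question form a set of dimension at most
$$n+m=(n-1)p+(n-N)<\dim\mathcal Z.$$
This set has probability zero. □

**Proof of Theorem 2(ii):**

Since $n<N$, we have $p\to\infty$. By part (i), we need only choose between two candidates for $Y$. Put $m=Q\hat w$. The errors corresponding to the two candidates are $e$ and $e^*=2m-e$. Define
$$T(v)=(Q^Tv)^TQ^Ts(v),\qquad s(v)=(s_i(v_i))_{i\le n}.$$

Given $X$, the variable $T(e)$ has mean $p$ and variance $O(p)$. Since each $s_i$ is odd,
$$T(e^*)=-T(e)+2\hat w^T[s_i'(e_i)]\hat w+O\Big(\sum_i|m_i|^3\Big).$$
We have $|\hat w|^2=O_p(p)$. By Lemma 1, the last term is $o_p(p)$, and $[s_i'(e_i)]$ may be replaced by $[J_i]$ at a cost of $o_p(p)$. The form $\hat w^T[J_i]\hat w$ has conditional mean $\operatorname{tr}([J_i]S_0)$ and variance $O(p)$. By (D),
$$[J_i]\ge(1+1/K)[\sigma^{-2}(x_i)]\ge(1+1/K)S_0^{-1}.$$
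It follows that
$$T(e^*)-T(e)\ge2p/K-o_p(p).\tag{12}$$

To evaluate $T$ we need an estimate of $\theta$. Let $\check\theta$ be the point of the transformed scope nearest to $\theta+\hat w$. Then $|\check\theta-\theta|$ is at most twice the largest projection of $\hat w$ on a space spanned by $\theta$ and one candidate. Given $X$ and the $|e_i|$, the vector $\hat w$ is sub-Gaussian with variance parameter $\|S(e)\|=O_p(1)$. A net and a union bound give $|\check\theta-\theta|=O_p(\sqrt L)$.

The maps $v\mapsto Q^Tv$ and $v\mapsto Q^Ts(v)$ are $K$-Lipschitz. Both have norm $O_p(\sqrt p)$ at $e$, and hence also at $e^*$. Using $\check\theta$ in place of $\theta$ thus changes each value of $T$ by $O_p(\sqrt{Lp}+L)=o_p(p)$. By (12), the candidate $Y'$ with the smaller value of $T(Y'-Q\check\theta)$ equals $Y$ with probability tending to one. All these bounds are uniform in $\beta$.

Finally, $\pi_{\rm part}=E(\pi_{\rm full}\mid X,\hat\beta,\hat V)$. The expected distance between the two is therefore at most twice the probability that the reconstruction fails. □

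**Proof of Proposition 1:**

The differential of $e\mapsto(\hat w,S(r))$ is onto with positive probability, by the proof of (10). Failure of this property is an algebraic condition on $(\tilde X,e)$, so the property holds almost surely. Hence $(\hat w,S(r))$ has a density given $X$.

Let $f(w)$ be the joint density of $(X,\hat w,S(r))$. Let $f^*(w)$ be that of $(X,w^*,S(a))$, restricted to typical $(X,a)$. We suppress the arguments $(X,S)$, and use Lebesgue measure in $w$ and a common dominating measure in $(X,S)$. By Lemma 2 and (10), $\|f-f^*\|_1\to0$.

Fix $M\in\{M_1,M_2\}$. For $t\in\Theta_M$, put
$$\Delta_t=(X^TX/n)^{1/2}t,\qquad\Lambda_t(w)=\exp\big(\Delta_t^TS^{-1}w-\tfrac12\Delta_t^TS^{-1}\Delta_t\big).$$
Let $\mathcal E$ be the event that the eigenvalues of $S$ and $X^TX/n$ lie in $[c,C]$, and that the projections of $w$ and $S^{-1}w$ on the space $\{\Delta_t\}$ have norm at most $R$. Its probability is close to one for large $R$ and $n$. We claim that, for fixed $R$,
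$$\int dt\int_{\mathcal E}|f(w-\Delta_t)-\Lambda_t(w)f(w)|\to0.\tag{13}$$

Replacing $f$ by $f^*$ changes this integral by at most $C_R\|f-f^*\|_1$. For the first term, this holds because at fixed $w-\Delta_t$ the admissible $t$ have bounded volume. For the second, it holds because $\Lambda_t\le C_R\exp(-c|t|^2)$ on $\mathcal E$.

Let $\Lambda_t^\Gamma$ be defined with $\Gamma$ in place of $S^{-1}$. After the replacement, the inner integral is at most $E\{1_{\mathcal E}|\Lambda_t^\Gamma(w^*)-\Lambda_t(w^*)|\}$, taken over typical $(X,a)$. For fixed $t$ this tends to zero, since $\|\Gamma-S^{-1}\|\to0$ and $w^*$ is conditionally normal. It is also at most $C_R\exp(-c|t|^2)$, because weighting by $\Lambda_t^\Gamma$ shifts $w^*$ by $\Delta_t$. Dominated convergence proves (13).

The marginal density under $M$, divided by the density at the true $\beta$, is
$$n^{-d_M/2}\int\frac{f(\hat w-\Delta_t)}{f(\hat w)}\,\pi_M(\beta_M+t/\sqrt n)\,dt.$$
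By (13) and the assumptions on $\pi_M$, this equals $\{1+o_p(1)\}n^{-d_M/2}\pi_M(\beta_M)\int\Lambda_t(\hat w)\,dt$. Evaluating the normal integral gives $\{1+o_p(1)\}\exp\{-\tilde C(M)/2\}$ times a factor that does not depend on $M$. Finally, $\tilde C(M)-C(M)=O_p(1)$ by Lemma 1. □

**Proof of Corollary 1:**

Put equal prior weights on the two parameters. Here $S_0=\sigma^2I$, and the standardized alternative satisfies $|\theta|^2\to t^2$ in probability.

If $N\le n$, Theorem 1 shows that the Wald rule has the Bayes error up to $o(1)$. By Lemma 2 and (10), its error may be computed with $w^*$ in place of $\hat w$. Both $\Gamma$ and $S^{-1}$ approach $\sigma^{-2}I$ in norm, which gives the first formula.

If $N>n$, Theorem 2 shows that the Bayes error equals that for the full data up to $o(1)$. Let $j$ be the coordinate in question. Under $\beta=0$, the full log-likelihood ratio is
$$\frac t{\sqrt n}\sum_ix_{ij}s_i(e_i)-\frac{t^2}{2n}\sum_ix_{ij}^2s_i'(e_i)+o_p(1).$$
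It converges in law to $N(-t^2J/2,\,t^2J)$. The same expansion applies with the two hypotheses interchanged, which gives the second formula. □
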